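# Gaussian Approximations in Gibbs Samplers: Accuracy Horizons and a Wrong Invariant Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johndrow, Mattingly, Mukherjee and Dunson proposed to accelerate the Gibbs sampler for latent class models by replacing multinomial draws with rounded Gaussians above a threshold $n_{\min}$. We construct a table of fixed shape and proportions, not fitted by the model, for which the resulting invariant measure becomes singular to the posterior as the sample size $N$ grows. This happens for every threshold up to a constant multiple of $N$, even when the kernel error tends to zero.

We then ask how long such approximations can be trusted. Suppose an exponential family conditional in a two-block sampler is replaced by a law that preserves the mean of the sufficient statistic and has $\chi^2$ error $\epsilon^2$. From a warm start, the error after $t$ steps is $O(\epsilon\sqrt{1+\log t+\kappa t})$, where $\kappa\le1$ bounds the failure of log-concavity. An example shows that the term $\kappa t$ cannot be improved. For latent class models of fixed size that fit the data, with a warm start and a condition on the prior, a sequential version of the Gaussian sampler is accurate for $o(n_{\min}\sqrt N/\log N)$ steps when $n_{\min}\gg\log N$.

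## 1 Introduction

Bayesian computation usually proceeds by running a Markov kernel $\mathcal P$ whose invariant measure is the posterior $\Pi$. When $\mathcal P$ is expensive, a cheaper kernel $\mathcal P_\epsilon$ is often run in its place. Johndrow et al. [2016] study the case where $\mathcal P$ has Doeblin constant $\alpha$ and the kernels differ by at most $\epsilon$ in total variation. Their analysis rests on the bound

$$\|\Pi-\Pi_\epsilon\|_{TV}\le\epsilon/\alpha \tag{1}$$

for an invariant measure $\Pi_\epsilon$ of $\mathcal P_\epsilon$. They verify both hypotheses for a new algorithm, a Gibbs sampler for mixture models of contingency tables in which large multinomial counts are drawn from a Gaussian.

Inequality (1) is attained by a two-state chain whose errors all push in the same direction. A Gaussian approximation looks far more benign, since it matches the conditional mean and variance. One might hope that a small kernel error then suffices, whatever the value of $\alpha$. We give three results on how far this is true.

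First, it is false for the invariant measure. Theorem 3.1 exhibits a table with three nonempty cells on which the kernel error can be $O(N^{-1/2})$ while $\|\Pi-\Pi_\epsilon\|_{TV}\to1$. No threshold of order $o(N)$ prevents this.

Second, errors that preserve the conditional mean do accumulate slowly. Theorems 2.3 and 2.4 identify the rate for exponential family conditionals, with error measured in $\chi^2$ and a warm start. The upper and lower bounds match once $\kappa t$ exceeds a constant multiple of $1+\log t$.

Third, in latent class models $\kappa$ is controlled by the lack of fit. Under a condition on the prior, it is at most of order $N^{-1/2}\log N$ when the model fits, whether or not the parameters are identified. Theorem 3.2 converts this into a guarantee for the Gaussian sampler.

Perturbation bounds that are linear in a mixing time are given by Mitrophanov [2005], Rudolf and Schweizer [2018], Johndrow and Mattingly [2017] and Negrea and Rosenthal [2017]. Adding divergences along the path gives growth of order $\epsilon\sqrt t$; see Dupuis et al. [2016]. Lin et al. [2026] study a related square-root improvement for Gibbs samplers under strong spatial mixing. The lower bounds of Johndrow et al. [2020] concern subsampling, whereas the algorithm here reads the whole table.

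The closest precedent for Theorem 2.3 is Altschuler and Chewi [2024]. They separate mean error from mean-square error, and their relative entropy bound has a logarithmic and a linear term analogous to ours. They assume uniform Wasserstein, coupling and regularity estimates for the kernel. We use no coupling, and our curvature condition is needed only on average under the posterior. This is what allows the application to mixtures.

The mechanism behind Theorem 3.1 has a counterpart in chemical physics. Diffusion approximations of birth and death processes can misjudge the relative stability of two states [Hänggi et al. 1984, Vellela and Qian 2009]. We know of no earlier proof of such a failure for this Gibbs sampler.

## 2 Approximation Error over Finite Horizons

### 2.1 Approximate data augmentation

Let $\Pi$ denote the joint posterior of a parameter $\theta$ and a latent variable $Z$, and also its $\theta$ marginal. The exact kernel $\mathcal P$ draws $Z\sim\Pi(\cdot\mid\theta)$ and then $\theta'\sim\Pi(\cdot\mid Z)$. The approximate kernel $\mathcal P_\epsilon$ draws $Z$ from a kernel $Q(\theta,\cdot)$ and keeps the second step. On $L_2(\Pi)$, with norm $\|\cdot\|_2$, the operator $\mathcal P$ is self-adjoint with spectrum in $[0,1]$.

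**Assumption 2.1** (Curvature of the exact chain). The parameter ranges over an open convex set $\Theta\subset\mathbb R^d$, and

$$\Pi(dz\mid\theta)=e^{\theta\cdot T(z)-A(\theta)}m(dz),\qquad \Pi(d\theta)=e^{A(\theta)-W(\theta)}d\theta,$$

where $W$ is $C^2$ with positive definite Hessian. Let $\varrho(\theta)$ be the largest eigenvalue of $(\nabla^2W)^{-1}\nabla^2A$. The constants $\kappa\in[0,1]$ and $\delta\ge0$ satisfy

$$\int\big((1-\kappa)\varrho-1\big)_+\,d\Pi\le\delta^2. \tag{2}$$

At a mode, $\varrho$ is the fraction of missing information of Dempster et al. [1977]. The case $\kappa=\delta=0$ is log-concavity in the natural parameter. Condition (2) always holds with $\kappa=1$ and $\delta=0$.

**Assumption 2.2** (Mean-preserving approximation). For every $\theta$,

$$\chi^2\big(Q(\theta,\cdot)\,\|\,\Pi(\cdot\mid\theta)\big)\le\epsilon^2,\qquad\int T(z)\,Q(\theta,dz)=\nabla A(\theta).$$

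### 2.2 Main results

**Theorem 2.3** (Accumulation of error). *Suppose Assumptions 2.1 and 2.2 hold. Let $t\ge1$ satisfy*

$$\Lambda:=\epsilon\big(\sqrt{1+\log t}+\sqrt{\kappa t}\big)\le\tfrac12,$$

*and put $\beta=2\Lambda+\inf_{L\in\mathbb N}(2^{1-L}t+L^2t^L\delta)$, so that $\beta=2\Lambda$ when $\delta=0$. If the initial law $\mu$ has density $g\in L_2(\Pi)$, then*

$$\max_{s\le t}\|\mu\mathcal P_\epsilon^s-\mu\mathcal P^s\|_{TV}\le\beta\|g\|_2 .$$

*For $|f|\le1$, the mean squared errors of $t^{-1}\sum_{s<t}f(\theta_s)$ as an estimator of $\Pi f$ under the two chains differ by at most $8\beta\|g\|_2$.*

No mixing assumption is made, and the constants do not depend on the dimension.

**Theorem 2.4** (Sharpness). *There are universal constants $c,C>0$ with the following property. For all $\kappa\in(0,1]$, $\epsilon\in(0,\frac12]$ and $t\ge C/\kappa$, some one-dimensional sampler and approximation satisfy Assumptions 2.1 and 2.2 with $\delta=0$, and*

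$$\max_{s\le t}\|\Pi\mathcal P_\epsilon^s-\Pi\|_{TV}\ge c\min\{1,\epsilon\sqrt{\kappa t}\}.$$

Thus, when $\delta=0$ and the logarithmic term is small, the worst-case horizon is of order $1/(\kappa\epsilon^2)$. Summing total variation errors gives the horizon $1/\epsilon$, and summing divergences gives $1/\epsilon^2$.

**Remark 2.1** (Total variation is not enough). Let $\theta\sim N(0,1)$ and $Z\mid\theta\sim N(\theta,1)$, so that $\kappa=\delta=0$. With probability $\epsilon$, add $R$ times a random sign to $Z$. This preserves the mean and has total variation error at most $\epsilon$. After $t$ steps, the additions contribute $R$ times a signed sum of distinct powers of $1/2$, which vanishes only if there were none. Hence $\|\Pi\mathcal P_\epsilon^t-\Pi\|_{TV}\to1-(1-\epsilon)^t$ as $R\to\infty$.

## 3 Algorithm Case Study: Mixture Models

### 3.1 Model and computational algorithm

Consider $p$ categorical variables. Let $n(c)$ be the count in cell $c=(c_1,\dots,c_p)$, let $N$ be the total count, and let $\mathcal C^+$ be the set of nonempty cells. The latent class model has cell probabilities

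$$\pi_c=\sum_{h=1}^K\nu_h\prod_{j=1}^p\lambda^{(j)}_{hc_j},\qquad\nu\sim\mathrm{Dirichlet}(a_0,\dots,a_0),\quad\lambda_h^{(j)}\sim\mathrm{Dirichlet}(a_h^{(j)}),$$

with independent priors. The exact sampler splits each count among the classes, drawing $Z(c)\sim\mathrm{Multinomial}(n(c),\tilde\nu)$ with $\tilde\nu_h\propto\nu_h\prod_j\lambda^{(j)}_{hc_j}$. It then draws $(\nu,\lambda)$ from its Dirichlet conditionals.

A *Gaussian draw* in place of $\mathrm{Binomial}(m,q)$ is a normal variable with the same mean and variance, rounded to the nearest integer and clipped to $[0,m]$. Write each multinomial as $K-1$ successive conditional binomials. The *threshold sampler* uses a Gaussian draw exactly when the binomial variance is at least $n_{\min}$. It is a sequential version of the algorithm of Johndrow et al. [2016, Section 3.1]. By Lemma D.1, its kernel error is $O(n_{\min}^{-1/2})$ in total variation, uniformly in the state.

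### 3.2 The invariant measure

The next result allows any rule for the draws of small variance. It therefore also covers the original rule, which thresholds expected counts, with out-of-range values clipped.

**Theorem 3.1** (A wrong invariant measure). *There are integers $p_1,p_2$ and a constant $c_*>0$ with the following property. Take $K=2$, any fixed positive hyperparameters, and the table on $p_1+p_2$ binary variables whose nonempty cells are*

$$(1^{p_1},0^{p_2}),\qquad(0^{p_1},1^{p_2}),\qquad(0^{p_1},0^{p_2}),$$

*with counts $100n$, $n$ and $n$. Suppose that, given the current state, $\mathcal P_\epsilon$ uses either the exact binomial or a Gaussian draw for each cell, and uses the Gaussian draw whenever the variance is at least $c_*n$. Then any invariant measures $\Pi_\epsilon$ satisfy*

$$\|\Pi-\Pi_\epsilon\|_{TV}\longrightarrow1\qquad(n\to\infty).$$

*The two laws are separated by an event that is invariant under relabelling of the classes.*

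With $n_{\min}=c_*n$, the threshold sampler has kernel error $O(N^{-1/2})$ and an asymptotically singular invariant measure. A threshold above $N/4$ switches the approximation off. On this table, the only safe thresholds are within a constant factor of that one.

The model has two competing explanations of the table. The third cell can share a class with the first cell or with the second, and we arrange that the first choice is slightly better. To pass from the first explanation to the second, about $40\%$ of the third cell must change class. To return, about $60\%$ must do so. The binomial entropy is the same at these two fractions, but its Gaussian substitute is not. The discrepancy outweighs the advantage of the correct explanation.

### 3.3 Accuracy over long runs

Write $\hat\pi_c=n(c)/N$.

**Theorem 3.2** (Long-horizon accuracy). *Fix $K$, the shape of the table, a constant $\pi_0>0$, and hyperparameters with $a_0\le\sum_la^{(j)}_{hl}$ for all $h,j$. Suppose that $N\ge2$, that $\hat\pi_c\ge\pi_0$ on $\mathcal C^+$, and that*

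$$N\min_{\nu,\lambda}\mathrm{KL}\big(\hat\pi\,\|\,\pi(\nu,\lambda)\big)\le\log N. \tag{3}$$

*There is a constant $C$, depending only on the fixed quantities, such that for all $t,n_{\min}\ge1$ and every $\mu$ with density $g\in L_2(\Pi)$, the threshold sampler satisfies*

$$\max_{s\le t}\|\mu\mathcal P_\epsilon^s-\mu\mathcal P^s\|_{TV}\le C\|g\|_2\sqrt{\frac{(1+t/\sqrt N)\log N}{n_{\min}}}. \tag{4}$$

For data drawn from any fixed parameter of the model, the conditions on the table hold for some $\pi_0$ with probability tending to one. This includes overfitted and unidentified models. The prior used in the simulations of Johndrow et al. [2016] satisfies the condition on the hyperparameters.

**Remark 3.1** (The relevant horizon). Since $\mathrm{Var}(\nu_h\mid Z)\le1/(4N)$ and $I-\mathcal P^t\preceq t(I-\mathcal P)$, the stationary exact chain satisfies $\mathbb E(\nu_h^{(t)}-\nu_h^{(0)})^2\le t/(2N)$. When the class weights are not identified, at least of order $N$ steps are therefore needed to explore them. At $t=N$, summing total variation errors requires $n_{\min}\gg N^2$, and summing divergences requires $n_{\min}\gg N$. Both rule out every Gaussian draw. By (4), $n_{\min}\gg\sqrt N\log N$ suffices from a warm start.

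## 4 Discussion

For the Gaussian mixture sampler, inequality (1) cannot be replaced by any bound that tends to zero with the kernel error alone. Over finite horizons much more is true, and the gain is governed by the curvature constant $\kappa$. Where the invariant measure matters, the approximation can be avoided, since binomial variables can be generated exactly in bounded expected time [Kachitvichyanukul and Schmeiser 1988].

The results have limitations. The table in Theorem 3.1 has very many variables and does not satisfy (3), and the proof concerns transitions that are exponentially rare in $N$. We do not know whether the same failure occurs on a table that the model fits. Theorem 2.4 shows sharpness over the class in Section 2, and we do not claim that (4) is sharp for mixtures.

## A Proof of Theorem 2.3

Write $\Delta=\mathcal P_\epsilon-\mathcal P$. Assumption 2.2 gives $\|\Delta f\|_\infty\le\epsilon\|f\|_\infty\le\|f\|_\infty$.

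We use the inequality of Brascamp and Lieb [1976], in the form for convex domains given by Bobkov and Ledoux [2000]. Let $e^{-U}$ be a probability density on an open convex set, with $U\in C^2$ and $\nabla^2U$ positive definite. Then every bounded $C^1$ function $v$ satisfies $\mathrm{Var}(v)\le\mathbb E[\nabla v^\top(\nabla^2U)^{-1}\nabla v]$.

### A.1 The error of one step

The following estimate plays the role that the Miranda–Talenti inequality plays for perturbations of elliptic operators [Maugeri et al. 2000].

**Lemma A.1.** *For bounded $f$,*

$$\|\Delta f\|_2^2\le\epsilon^2\Big(\|(I-\mathcal P)f\|_2^2+\kappa\langle f,(I-\mathcal P)f\rangle+\delta^2\|f\|_\infty^2\Big).$$

*Proof.* Put $u(Z)=\mathbb E[f\mid Z]$, $v(\theta)=\mathbb E[u\mid\theta]=\mathcal Pf(\theta)$ and $m_k=\langle f,\mathcal P^kf\rangle$. Then

$$\mathbb E\,\mathrm{Var}(u\mid\theta)=m_1-m_2,\qquad\mathbb E\,\mathrm{Var}(v\mid Z)=m_2-m_3.$$

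Given $\theta$, regress $u(Z)$ linearly on $T(Z)$. Let $b$ be a vector of regression coefficients and let $V(\theta)=b^\top\nabla^2A\,b$ be the explained variance. Note that $V\le\|f\|_\infty^2$.

By Assumption 2.2, the function $dQ(\theta,\cdot)/d\Pi(\cdot\mid\theta)-1$ has conditional $L_2$ norm at most $\epsilon$ and is orthogonal to affine functions of $T$. Cauchy–Schwarz gives

$$|\Delta f(\theta)|^2\le\epsilon^2\big(\mathrm{Var}(u\mid\theta)-V(\theta)\big). \tag{5}$$

Differentiation in the exponential family gives $\nabla v=\mathrm{Cov}(T,u\mid\theta)=\nabla^2A\,b$. Hence $\nabla v^\top(\nabla^2W)^{-1}\nabla v\le\varrho V$.

The law of $\theta$ given $Z$ has density proportional to $e^{\theta\cdot T(Z)-W(\theta)}$. Applying the Brascamp–Lieb inequality and averaging over $Z$ yields $m_2-m_3\le\mathbb E[\varrho V]$. By (2),

$$(1-\kappa)(m_2-m_3)\le\mathbb EV+\delta^2\|f\|_\infty^2 .$$

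Integrating (5) now gives

$$\|\Delta f\|_2^2\le\epsilon^2\big(m_1-2m_2+m_3+\kappa(m_2-m_3)+\delta^2\|f\|_\infty^2\big).$$

Here $m_1-2m_2+m_3=\langle f,\mathcal P(I-\mathcal P)^2f\rangle$ and $m_2-m_3=\langle f,\mathcal P^2(I-\mathcal P)f\rangle$. The lemma follows from $0\preceq\mathcal P\preceq I$. ∎

### A.2 Summing the errors

For $x\in[0,1]$, both $\sum_{j\ge0}(j+1)(1-x)^2x^{2j}$ and $\sum_{j\ge0}(1-x)x^{2j}$ are at most one. The spectral theorem and Cauchy–Schwarz give

$$\sum_{j<t}\|(I-\mathcal P)\mathcal P^jf\|_2\le\sqrt{1+\log t}\,\|f\|_2,\qquad\sum_{j<t}\langle\mathcal P^jf,(I-\mathcal P)\mathcal P^jf\rangle^{1/2}\le\sqrt t\,\|f\|_2.$$

By Lemma A.1,

$$\sum_{j<t}\|\Delta\mathcal P^jf\|_2\le\Lambda\|f\|_2+t\delta\|f\|_\infty. \tag{6}$$

Define $D_0(s)=\mathcal P^s$ and $D_k(s)=\sum_{j<s}D_{k-1}(s-1-j)\Delta\mathcal P^j$. Induction on $k$, using (6) and $\|\Delta\mathcal P^jf\|_\infty\le\|f\|_\infty$, shows that for $s\le t$,

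$$\|D_k(s)f\|_2\le\Lambda^k\|f\|_2+kt^k\delta\|f\|_\infty.$$

Iterating the identity $\mathcal P_\epsilon^s=\mathcal P^s+\sum_{j<s}\mathcal P^{s-1-j}\Delta\mathcal P_\epsilon^j$ gives, for each $L\ge1$,

$$\mathcal P_\epsilon^s-\mathcal P^s=\sum_{k=1}^{L-1}D_k(s)+\sum_{j<s}D_{L-1}(s-1-j)\Delta\mathcal P_\epsilon^j .$$

Apply this to a function with $\|f\|_\infty\le1$, and use $\|\Delta\mathcal P_\epsilon^jf\|_\infty\le1$ in the last sum. The result has $L_2$ norm at most $2\Lambda+2^{1-L}t+L^2t^L\delta$. Thus

$$\|(\mathcal P_\epsilon^s-\mathcal P^s)f\|_2\le\beta\|f\|_\infty,$$

and pairing with $g$ proves the total variation bound.

For the mean squared error, put $\bar f=f-\Pi f$, so that $|\bar f|\le2$. The two values of $\mathbb E[\bar f(\theta_s)\bar f(\theta_{s+j})]$ differ by

$$\mu(\mathcal P_\epsilon^s-\mathcal P^s)(\bar f\,\mathcal P_\epsilon^j\bar f)+\mu\mathcal P^s\big(\bar f\,(\mathcal P_\epsilon^j-\mathcal P^j)\bar f\big).$$

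Each term is at most $4\beta\|g\|_2$ in absolute value. Averaging over pairs of times completes the proof. ∎

## B Proof of Theorem 2.4

Constants in this section are universal.

**The exact chain.** Put $k=3/\kappa$ and $a=\sqrt{k/t}$. By enlarging the constant in $t\ge C/\kappa$, we may take $a$ as small as we wish. In the shape and rate parametrization, let $\theta\sim\mathrm{Gamma}(a,1)$ and $Z\mid\theta\sim\mathrm{Gamma}(k,\theta)$.

Then $T(z)=-z$ and, up to additive constants, $A=-k\log\theta$ and $W=\theta-(k+a-1)\log\theta$. Hence $(1-\kappa)\varrho=(k-3)/(k+a-1)\le1$, and (2) holds with $\delta=0$. One step is

$$\theta'=\frac{\theta G'}{\theta+G},\qquad G\sim\mathrm{Gamma}(k,1),\quad G'\sim\mathrm{Gamma}(k+a,1),$$

with $G$ and $G'$ independent.

**The approximation.** Replace $G$ by a gamma variable $\tilde G$ with mean $k$ and shape $k'=k(1+\epsilon/2)$.

Gamma laws with mean $k$ form an exponential family in the shape $s$, with log-partition function $\Psi(s)=\log\Gamma(s)-s\log s+s$. The standard trigamma bounds give $1/(2s^2)\le\Psi''(s)\le1/s^2$. Therefore

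$$1+\chi^2=\exp\{\Psi(2k'-k)-2\Psi(k')+\Psi(k)\}\le e^{\epsilon^2/4}\le1+\epsilon^2,$$

and Assumption 2.2 holds. The same bounds give

$$b:=\mathbb E\log\tilde G-\mathbb E\log G=\Psi'(k')-\Psi'(k)\in\Big[\frac{\epsilon}{5k},\frac{\epsilon}{2k}\Big].$$

**A test function.** Fix a nonzero smooth $\Phi\ge0$ supported in $[-2,-1]$, and let $f(\theta)=\Phi(a\log\theta)$. We claim that for all $\theta$,

$$|(\mathcal P-I)f|\le Ca^2/k,\qquad|\Delta f+ab\,\Phi'(a\log\theta)|\le C\epsilon a^2/k. \tag{7}$$

First let $\theta\le\theta_0:=e^{-1/(2a)}$, and note that $\theta_0\le a$. Put

$$\xi=\log(\theta'/\theta)=\log G'-\log G-\log(1+\theta/G).$$

The last term has $L_2$ norm at most $\theta/\sqrt{(k-1)(k-2)}\le Ca/k$. Together with the trigamma bounds, this gives $|\mathbb E\xi|\le Ca/k$. Also $\mathbb E\xi^4\le C/k^2$. This follows from the cumulants of log-gamma variables and the inequalities

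$$\log(G/k)\le\log((G+\theta)/k)\le(G+1-k)/k.$$

Taylor's theorem gives $f(\theta')-f(\theta)=a\Phi'(a\log\theta)\xi+R$ with $|R|\le Ca^2\xi^2$. Replacing $G$ by $\tilde G$ changes the expectation of any variable by at most $\epsilon$ times its $L_2$ norm. Applying this to $R$ and to $\log(1+\theta/G)$ proves (7) for $\theta\le\theta_0$.

For $\theta>\theta_0$, both $f(\theta)$ and $\Phi'(a\log\theta)$ vanish. Let $\xi_0$ be the increment from $\theta_0$ with the same $G,G'$. Since $\theta'$ increases with $\theta$, the event $f(\theta')\ne0$ forces $a\xi_0\le-1/2$. Thus $|f(\theta')|\le Ca^2\xi_0^2$, and (7) follows in the same way.

**Conclusion.** Under $\Pi$, the variable $x=a\log\theta$ has density $\exp(x-e^{x/a})/\Gamma(1+a)$. As $a\to0$, this converges to $e^x$ uniformly on $[-2,-1]$. Since $\int\Phi'e^x\,dx=-\int\Phi e^x\,dx<0$, (7) gives, for small $a$,

$$\Pi(\mathcal P_\epsilon-I)f=\Pi\Delta f\ge c\,a\epsilon/k,\qquad\|(\mathcal P_\epsilon-I)f\|_\infty\le C(a^2+a\epsilon)/k.$$

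Let $D=\max_{s\le t}\|\Pi\mathcal P_\epsilon^s-\Pi\|_{TV}$. Telescoping and using $1/t=a^2/k$,

$$\Pi(\mathcal P_\epsilon-I)f=\frac1t(\Pi\mathcal P_\epsilon^t-\Pi)f+\frac1t\sum_{s<t}(\Pi-\Pi\mathcal P_\epsilon^s)(\mathcal P_\epsilon-I)f\le CD\,\frac{a^2+a\epsilon}{k}.$$

Hence $D\ge c\epsilon/(a+\epsilon)$. Since $1/a=\sqrt{\kappa t/3}$, the theorem follows. ∎

## C Proof of Theorem 3.1

We first choose $p_1,p_2$ large, then $c_*$ small, and finally let $n\to\infty$. The constant $C$ is universal. The terms $O(\log n)$ and $o(n)$ may depend on the earlier choices and on the prior, but are uniform in the state.

### C.1 Choice of the table

Let $m=(100,1,1)$. Describe an allocation by $z\in[0,1]^3$, where $z_i$ is the fraction of cell $i$ in class 2. Let $y_i(\theta)$ be the conditional log-odds of class 2 for an observation in cell $i$. The complete-data likelihood is $\exp(n\sum_im_iz_iy_i)$ times a function of $\theta$ alone.

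For any $z\in[0,1]^3$, let $M(z)$ be the integral of this likelihood against the prior. Let $\Pi_z$ be the resulting conditional law of $\theta$, which is a product of beta laws. Then

$$\frac{d\Pi_u}{d\Pi_z}=\frac{M(z)}{M(u)}\exp\Big(n\sum_im_i(u_i-z_i)y_i\Big). \tag{8}$$

Define $\varphi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. This function is nonnegative, concave and nondecreasing in each argument. Put $x_i=m_iz_i$, $\bar x=m-x$ and $|x|=\sum_ix_i$. Stirling's formula for the beta function gives $\log M(z)=-nF(z)+O(\log n)$, where

$$F(z)=f(x)+f(\bar x)+\varphi(|x|,|\bar x|),\qquad f(x)=p_1\varphi(x_1,x_2+x_3)+p_2\varphi(x_2,x_1+x_3).$$

The function $F$ is concave. On the edge from $z^A=(0,1,0)$ to $z^B=(0,1,1)$ it equals

$$E(w):=F(0,1,w)=p_1\varphi(100,1-w)+p_2\varphi(1,w)+\varphi(1+w,101-w).$$

Write $F_A=E(0)$ and $F_B=E(1)$. The numbers $\varphi(1,1)=\log4$ and $\varphi(100,1)=\log(101^{101}/100^{100})=5.610\ldots$ have an irrational ratio. By Kronecker's theorem, there are arbitrarily large pairs $(p_1,p_2)$ with

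$$0<F_B-F_A<0.005. \tag{9}$$

We use only these pairs. Along them, $p_1/p_2\to\log4/\varphi(100,1)=0.247\ldots$, and

$$\frac{E'(w)}{p_2\log4}\longrightarrow\frac{\log(1+1/w)}{\log4}-\frac{\log(1+100/(1-w))}{\varphi(100,1)}.$$

The limit is strictly decreasing. It equals $0.0067\ldots$ at $w=0.39$ and $-0.0093\ldots$ at $w=0.40$.

Define $w_*$ and $w_\circ$ by $E'(w_*)=0$ and $E'(w_\circ)=\log5$. Put $F_*=E(w_*)$ and $\omega=p_2^{-2}$. For large $p_2$, the following hold.

- **(i)** Both $w_*$ and $w_\circ$ lie in $(0.39+\omega,\,0.40)$.
- **(ii)** $F_*-E(w)\ge p_2(w-w_*)^2/4$, because $E''\le-p_2/2$.
- **(iii)** $|F(z)-F(u)|\le10^{-4}$ whenever $|z-u|_\infty\le\omega$. Indeed, the difference is at most $Cp_2\,\omega\log(1/\omega)$.
- **(iv)** $F\ge F_*+4p_2$ on the edges $(0,0,\cdot)$ and $(1,1,\cdot)$.

To see (iv), note that $F\ge(p_1+p_2)\varphi(100,1)$ at the endpoints of these edges, and hence along them by concavity. On the other hand, $F_*\le p_1\varphi(100,1)+p_2\log4+102\log2$.

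### C.2 The posterior

**Lemma C.1.** *For large $p_2$, the posterior law of $z$ concentrates at $z^A$ and its relabelling $\mathbf 1-z^A$ as $n\to\infty$.*

*Proof.* The posterior probability of $z$ is proportional to $\exp\{-n(F(z)-H(z))+O(\log n)\}$, where $H(z)=\sum_i\varphi(x_i,\bar x_i)$ comes from the binomial coefficients. There are $O(n^3)$ allocations. It therefore suffices to show that $F-H$ is minimized only at the two stated points.

Let $S$ consist of $z^A$, $z^B$ and their relabellings. Take $v\in S$ and $z$ with $r=|z-v|_\infty\le1/2$. Moving part of any one cell away from its class at $v$ introduces a previously absent level into the other class, in at least $p_1$ variables. The corresponding term of $F$ vanishes at $v$ and is at least $p_1\varphi(r,1/2)$ at $z$. Every other term either vanishes at $v$ or is $Cp_2$-Lipschitz on this neighbourhood. Hence

$$F(z)-F(v)\ge p_1r\log(1/r)-Cp_2r,\qquad H(z)\le102\,r\log(e/r).$$

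There is thus a universal $r_0>0$ such that $F(z)-H(z)>F(v)$ for $0<r\le r_0$ and large $p_2$.

The functions $F/p_2$ converge uniformly to a concave function on the cube. By (9) and (iv), its minimizing vertices are exactly $S$. A concave function minimized in the relative interior of a face is constant on that face. The only faces of positive dimension with all vertices in $S$ are the edge $(0,1,\cdot)$ and its relabelling, where the limit is strictly concave. So the limit is minimized only on $S$.

Since $H$ is bounded, the minimizers of $F-H$ lie within $r_0$ of $S$ for large $p_2$. They therefore lie in $S$, and (9) completes the proof. ∎

### C.3 A one-step bound

Let $z',z''$ denote the next two allocations of the approximate chain started at $z$. Define

$$G(\tau,s)=\tau\log(2\tau/s^2)-\tau+s(1-s).$$

**Lemma C.2.** *Let $p_2$ be large and $c_*$ small. Suppose $u\in[0,1]^3$ is obtained from $z$ by moving a fraction $\tau\in(0,1]$ of cell $i$ into class $h$. For $s\in[\omega,0.9]$, the probability that $z'$ places at least a fraction $s$ of cell $i$ in class $h$ is at most*

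$$\exp\{-n[F(u)-F(z)-m_iG(\tau,s)]+o(n)\}.$$

*Proof.* Let $y=\pm y_i$ be the log-odds of class $h$, let $q=e^y/(1+e^y)$, and put

$$J(s,y)=\frac{(s-q)_+^2}{2q(1-q)}.$$

If $q\le s$, then $J=\frac12s^2e^{-y}+\frac12(1-s)^2e^y-s(1-s)$. If $q>s$, then $\frac12s^2e^{-y}<s(1-s)$. In either case $J\ge\frac12s^2e^{-y}-s(1-s)$. Maximizing $-\tau y-\frac12s^2e^{-y}$ over $y$ gives

$$-J(s,y)\le\tau y+G(\tau,s). \tag{10}$$

Given $\theta$, a Gaussian draw produces the event with probability at most $\exp\{-nm_iJ(s-1/(2nm_i),y)\}$.

An exact draw is used only if $q<2c_*$ or $q>1-2c_*$. In the second case $J=0$, so the same bound holds. In the first case the probability is at most $2^{nm_i}(2c_*)^{nm_i\omega}$, which is at most $e^{-np_2^2}$ for small $c_*$.

By (10), the conditional probability is therefore always at most

$$\exp\{nm_i(\tau y+G(\tau,s))+o(n)\}+e^{-np_2^2}.$$

By (8), $\int e^{nm_i\tau y}\,d\Pi_z=M(u)/M(z)$. The term $e^{-np_2^2}$ is absorbed because $0\le F\le Cp_2$ and $G\ge-1$. ∎

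### C.4 Leaving the wrong mode

Define a tube around the edge, and three subsets of it, by

$$\mathcal T=\{z_1<\omega,\ z_2>1-\omega\},$$

$$\mathcal A=\mathcal T\cap\{z_3<\omega\},\qquad\mathcal B=\mathcal T\cap\{z_3>1-\omega\},\qquad\mathcal D=\mathcal T\cap\{z_3\ge0.41\}.$$

All bounds below hold for large $n$. Note that $G(\tau,\omega)\le C\log p_2$.

For $z\in\mathcal T$, apply Lemma C.2 with $s=\omega$, once with $u=(1,z_2,z_3)$ and once with $u=(z_1,0,z_3)$. By (iii) and (iv),

$$\mathbb P_z(z'\notin\mathcal T)\le\exp\{-n[F_*-F(z)+p_2]\}. \tag{11}$$

For $z\in\mathcal D$, apply the lemma to cell 3 and class 1, with $u=(z_1,z_2,w_*)$ and $s=\omega$. Together with (11) and (i)–(iii), this gives

$$\mathbb P_z(z'\notin\mathcal B)\le\exp\{-n[F_*-F(z)-C\log p_2]\}\le\exp\{-10^{-5}np_2\}. \tag{12}$$

For $z\in\mathcal B$, use the same $u$ with $s=0.59$. Here $\tau\in(0.59,0.61)$, and $G(\cdot,0.59)$ is increasing on this interval. Since $G(0.61,0.59)=0.3969\ldots$,

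$$\mathbb P_z(z'_3<0.41)\le\exp\{-n[F_*-F_B-0.3975]\}. \tag{13}$$

Now, for $z\in\mathcal B$,

$$\mathbb P_z(z'\notin\mathcal B,\ z''\notin\mathcal B)\le\mathbb P_z(z'\notin\mathcal D)+\mathbb P_z(z'\notin\mathcal B)\,\sup_{v\in\mathcal D}\mathbb P_v(z'\notin\mathcal B).$$

Bound the first term by (11) and (13). By the two inequalities in (12), the second term has exponential rate at least $F_*-F_B+10^{-5}p_2-C\log p_2$, so it is negligible for large $p_2$. Therefore

$$\sup_{z\in\mathcal B}\mathbb P_z(z'\notin\mathcal B,\ z''\notin\mathcal B)\le\exp\{-n[F_*-F_B-0.398]\}. \tag{14}$$

### C.5 Entering the wrong mode

Let $z\in\mathcal A$ and $u=(z_1,z_2,w_\circ)$. Under $\Pi_u$, the variable $y_3$ is a finite signed sum of logarithms of beta variables. Each has first parameter at least $0.39n$ and total parameter $O(n)$. Substituting their means shows that $y_3+\partial_3F(u)\to0$ in probability, uniformly in $z$.

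Moreover $\partial_3F(u)=\log5+O(p_2\omega)$. For large $p_2$ and $n$, the event

$$\Omega=\{|y_3+\log5|\le0.001\}$$

therefore has $\Pi_u(\Omega)\ge1/2$.

On $\Omega$ we have $-(w_\circ-z_3)y_3\ge0.39\times1.6084>0.6272$. By (8) and (iii),

$$\Pi_z(\Omega)\ge\exp\{-n[F_*-F_A-0.6270]-o(n)\}.$$

On $\Omega$ the binomial variance for cell 3 exceeds $n/8$, so the Gaussian draw is used if $c_*\le1/8$. Direct evaluation gives $J(0.41,y_3)<0.2136$ on $\Omega$. The conditional probability that $z'_3\in[0.41,0.5]$ is thus at least $\exp\{-0.2136\,n-o(n)\}$.

The probability (11) of leaving the tube is negligible beside the product of these two bounds. Once the chain is in $\mathcal D\setminus\mathcal B$, it enters $\mathcal B$ at the next step with probability at least $1/2$, by (12). Hence

$$\inf_{z\in\mathcal A}\mathbb P_z(z'\notin\mathcal B,\ z''\in\mathcal B)\ge\exp\{-n[F_*-F_A-0.413]\}. \tag{15}$$

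### C.6 Conclusion

The allocation chain is finite, so invariant measures exist. Each has the form $\Pi_\epsilon=\int\Pi_z\,\gamma(dz)$, with $\gamma$ invariant for the allocation chain.

For a stationary binary sequence, the patterns $100$ and $001$ have the same probability, since both equal $\mathbb P(00)-\mathbb P(000)$. Apply this to the indicator of $\mathcal B$. With (14), (15) and (9), it gives

$$\gamma(\mathcal A)\le\exp\{-n[0.015-(F_B-F_A)]\}\le e^{-n/100}.$$

The same argument applies after exchanging the labels.

It remains to pass from allocations to parameters. Let $\ell_1$ and $\ell_2$ be the probabilities of level 1 in class 2 for variables $1$ and $p_1+1$. Put

$$\zeta(\theta)=102\,\nu_2\,(\ell_1/100,\ \ell_2,\ 1-\ell_1-\ell_2).$$

The beta mean and variance formulas show that $\zeta(\theta)-z\to0$ in $\Pi_z$-probability, uniformly in $z$.

Let $U$ be the event that $\zeta$ is within $\omega/2$ of $z^A$ or $\mathbf 1-z^A$ in the maximum norm. Lemma C.1 gives $\Pi(U)\to1$, while $\Pi_\epsilon(U)\le2e^{-n/100}+o(1)$. The relabelled event also has posterior probability tending to one. Its intersection with $U$ is the required separating event. ∎

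## D Proof of Theorem 3.2

### D.1 The Gaussian draw

**Lemma D.1.** *There are universal constants $c,C>0$ with the following property. If $\sigma^2=mq(1-q)\ge C$, there is a law on $\{0,\dots,m\}$ with mean exactly $mq$, whose $\chi^2$ divergence from $\mathrm{Binomial}(m,q)$ is at most $C/\sigma^2$, and whose total variation distance from the Gaussian draw is at most $Ce^{-c\sigma^2}$.*

*Proof.* Let $b_j$ and $r_j$ be the probabilities of $j$ under the binomial and the Gaussian draw, and put $x_j=(j-mq)/\sigma$. For $|x_j|\le\sigma/2$, both have the form

$$(2\pi\sigma^2)^{-1/2}\exp\big\{-x_j^2/2+O\big((1+|x_j|^3)/\sigma\big)\big\},$$

with a universal constant. For $b_j$ this is Stirling's formula. For $r_j$ it follows by integrating the normal density over a unit interval.

Let $I=\{j:|x_j|\le c_0\sigma\}$ for a small universal $c_0$. Then

$$\sum_{j\in I}\frac{(r_j-b_j)^2}{b_j}\le\frac C{\sigma^3}\sum_j(1+|x_j|^3)^2e^{-x_j^2/4}\le\frac C{\sigma^2}.$$

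By Bernstein's inequality and the Gaussian tail bound, both laws give $I^c$ mass at most $Ce^{-c\sigma^2}$.

The Fourier series of $x-\mathrm{round}(x)$ shows that, before clipping, the rounded normal has mean $mq+O(e^{-2\pi^2\sigma^2})$. Conditioned on $I$, its mean is therefore within $Ce^{-c\sigma^2}$ of $mq$. Make the mean exact by mixing this conditioned law with a point mass at $\lfloor mq\rfloor-1$ or $\lceil mq\rceil+1$, with weight at most $Ce^{-c\sigma^2}$. These points have binomial probability at least $c/\sigma$, so the $\chi^2$ divergence remains $O(\sigma^{-2})$. ∎

If $n_{\min}>N$, the sampler is exact. Otherwise, after enlarging the constant in (4), we may assume that $N$ is large, that $t\le N^2$, and that $n_{\min}\ge C_1\log N$ for a large $C_1$. In the remaining cases the right side of (4) exceeds one.

Replace every Gaussian draw by the law in Lemma D.1. A coupling shows that this changes the law of the first $t$ steps by at most $Cte^{-cn_{\min}}\le1/N$.

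Each conditional binomial mean is now exact. By induction over the classes, so is the mean of every $Z(c)_h$. Successive conditioning gives

$$1+\chi^2\le(1+C/n_{\min})^{(K-1)|\mathcal C^+|}.$$

Assumption 2.2 therefore holds with $\epsilon^2=C/n_{\min}$, for any statistic $T$ that is linear in $Z$.

### D.2 Curvature is bounded by lack of fit

Parametrize the joint probability of class $h$ and cell $c$ as

$$\nu_h\prod_j\lambda^{(j)}_{hc_j}=\exp\Big(b_h+\sum_jw_{hjc_j}-A_0(\theta)\Big)=\exp\big(\theta\cdot S(h,c)-A_0(\theta)\big),$$

where $b_K=0$, $w_{hj1}=0$, and $\theta$ collects the free entries of $(b,w)$. This is a minimal exponential family on a Euclidean space.

Put $L_{hj}=\log\sum_le^{w_{hjl}}$. Then

$$\log\lambda^{(j)}_{hl}=w_{hjl}-L_{hj},\qquad\log\nu_h=b_h+\sum_jL_{hj}-A_0.$$

The map from $\theta$ to the logits of $(\nu,\lambda)$ is triangular with unit Jacobian. In logit coordinates the prior density is proportional to $\prod_h\nu_h^{a_0}\prod_{h,j,l}(\lambda^{(j)}_{hl})^{a^{(j)}_{hl}}$.

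The model thus has the form of Assumption 2.1, with $T(Z)=\sum_{c,h}Z(c)_hS(h,c)$ and

$$W=(N+Ka_0)A_0+\sum_{h,j}\Big(\sum_la^{(j)}_{hl}-a_0\Big)L_{hj}+\text{an affine function}.$$

The condition on the hyperparameters gives $\nabla^2W\succeq N\nabla^2A_0\succ0$.

Let $R(\theta)=\max_{c\in\mathcal C^+}\hat\pi_c/\pi_c(\theta)$. The law of total covariance gives

$$\nabla^2A=\sum_cn(c)\,\mathrm{Cov}_\theta(S\mid c)\preceq RN\sum_c\pi_c\,\mathrm{Cov}_\theta(S\mid c)\preceq RN\,\nabla^2A_0 .$$

Hence $\varrho\le R$.

### D.3 Posterior concentration and conclusion

The posterior is the prior reweighted by $e^{-N\mathrm{KL}(\hat\pi\|\pi)}$. We first bound its normalizing constant from below.

Let $(\nu^*,\lambda^*)$ attain the minimum in (3) over the closed simplices. Consider the points $(1-1/N)(\nu^*,\lambda^*)+(\nu',\lambda')/N$, with $(\nu',\lambda')$ in a fixed compact interior set of positive volume. All their coordinates are at least $c/N$, so they carry prior mass at least $N^{-C}$. They satisfy $\pi_c\ge(1-1/N)^{p+1}\pi_c^*$, and hence $N\mathrm{KL}\le\log N+2(p+1)$. The normalizing constant is therefore at least $N^{-C}$.

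Let $\psi(x)=\log x-1+1/x\ge0$. Then

$$\mathrm{KL}(\hat\pi\|\pi)\ge\sum_{c\in\mathcal C^+}\hat\pi_c\,\psi(\hat\pi_c/\pi_c)\ge\pi_0\,\psi(R).$$

Also $R\le e^{1+\psi(R)}$, and $(1-\kappa)R>1$ implies $\psi(R)\ge\kappa^2/2$. It follows that

$$\int\big((1-\kappa)\varrho-1\big)_+\,d\Pi\le N^{C}\exp\{-(N\pi_0-1)\kappa^2/2\}.$$

Take $\kappa=C_2N^{-1/2}\log N$. Then (2) holds with $\delta\le\exp(-C_3\log^2N)$, where $C_3$ can be made as large as we wish through the choice of $C_2$. With $L=1+\lceil4\log_2N\rceil$ and $t\le N^2$, this gives $2^{1-L}t+L^2t^L\delta\le1/N$. Finally,

$$\Lambda\le C\sqrt{\frac{(1+t/\sqrt N)\log N}{n_{\min}}}.$$

If $\Lambda>1/2$, then (4) is trivial. Otherwise Theorem 2.3 proves it, and the terms $1/N$ are absorbed because $n_{\min}\le N$. ∎
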